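# Score-based generative modeling for general data distributions at the optimal score accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lu and Tan showed that $L^2$-accurate score estimates suffice to sample any distribution of bounded support, up to a Wasserstein error $\varepsilon_W$ and a total variation (TV) error $\varepsilon_{TV}$. We determine, up to logarithmic factors, the score accuracy that this guarantee requires. In the main regime it is $\varepsilon_W\sqrt{\varepsilon_{TV}/d}$, while the best known samplers with early stopping ask for $\varepsilon_W\varepsilon_{TV}/\sqrt d$. When $\varepsilon_{TV}\le d^{-5/2}$ in this regime, we reach the threshold with $\widetilde O(\sqrt d)$ expected score queries. This rests on a sampler whose TV error is $\widetilde O(\varepsilon_{sc}+d^{5/2}\varepsilon_{sc}^2)$ for normalized score error $\varepsilon_{sc}$. Earlier samplers of the same cost have error $\widetilde O(d^{1/4}\varepsilon_{sc})$, which is unimprovable in Hellinger distance. We remove the factor $d^{1/4}$ by occasionally integrating the estimated log-density around a closed loop and using the result to accept or reject the sample.

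## 1 Introduction

A score-based generative model turns noise into data by repeatedly calling a learned estimate of the score, the gradient of the log-density of noised data. It consumes two resources: the accuracy of the estimate and the number of calls. Recent work shows that these are in tension, since samplers that make few calls amplify score errors. We study how accurate the score has to be, and how far this tension persists, when error is measured in Wasserstein and TV distance.

### 1.1 Problem setting

Let $X\sim P_{\rm data}$ on $\mathbb R^d$, $d\ge2$, and let $Z\sim N(0,I)$ be independent of $X$. At time $r$, the Ornstein–Uhlenbeck forward process has the law $\widetilde p_r$ of $m_rX+\sigma_rZ$, where $m_r=e^{-r/2}$ and $\sigma_r^2=1-e^{-r}$. The sampler sees $P_{\rm data}$ only through a measurable estimate $\widehat s(x,r)$ of $\nabla\ln\widetilde p_r(x)$. Each evaluation is one *query*.

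We call a law *$(\varepsilon_{TV},\varepsilon_W)$-close* to $P_{\rm data}$ if it is within $\varepsilon_{TV}$ in TV of a law within $\varepsilon_W$ of $P_{\rm data}$ in $W_2$. We ask:

> What is the largest $L^2$ score error under which one can generate an $(\varepsilon_{TV},\varepsilon_W)$-close sample, and how many queries are then needed?

### 1.2 Prior work on convergence guarantees

Polynomial guarantees for general data were proved in [LLT23] and [CCL+23]. The query count was later made nearly linear in $d$ [BDDD24] and polylogarithmic in the accuracy [CCDR26]. A lower bound of $\widetilde\Omega(\sqrt d)$ was proved in [XP26].

The closest works are [CCC+26] and [WZ26]. For normalized score error $\varepsilon_{sc}$, defined in (2) below, they sample the slightly noised data to Hellinger error $\varepsilon$ with
$$\widetilde O\big(\sqrt d+d\,\varepsilon_{sc}^2/\varepsilon^2\big)$$
queries. Both prove this optimal in Hellinger distance, even for the expected number of queries. In particular, error $\widetilde O(\varepsilon_{sc})$ costs nearly $d$ queries. For TV, [WZ26] note that their bounds match at fixed accuracy and can differ as $\varepsilon\to0$.

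### 1.3 Our contributions

The table compares guarantees for data in a ball of radius $R$, under the score assumption of [LLT23] (Assumption 1 below). It omits logarithms and takes $\varepsilon_W^2\le\varepsilon_{TV}\min\{d,R^2\}$.

| | Score error $\varepsilon_\sigma$ | Queries |
|---|---|---|
| [LLT23, Theorem 2.1] | $\varepsilon_{TV}^{6.5}\varepsilon_W^5/(R^9d^{2.25})$ | polynomial |
| [CCC+26] with early stopping | $\varepsilon_{TV}\varepsilon_W/\sqrt d$ | $d$ |
| [CCC+26] with early stopping | $\varepsilon_{TV}\varepsilon_W/d^{3/4}$ | $\sqrt d$ |
| Theorem 2.1 | $\sqrt{\varepsilon_{TV}}\,\varepsilon_W/d^{3/4}$ | $\sqrt d$ |
| Theorem 2.1 | $\sqrt{\varepsilon_{TV}}\,\varepsilon_W/\sqrt d$ (optimal) | $\sqrt d+\min\{d,d^3\varepsilon_{TV}\}$ |

The main technical result is Theorem 2.3. It shows that the trade-off between queries and robustness, which is sharp in Hellinger distance, disappears in TV at high accuracy.

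Our base sampler follows the design of [CCC+26, WZ26]: a weakly noised reverse process, steps adapted to the posterior covariance, a polynomial predictor justified by analytic continuation, and parametrix rejection sampling. We analyze it from the start because we need a first-order expansion of its output law, which their stated theorems do not give. The new ingredients are that expansion, the loop correction that cancels it, and the sharp threshold. Weighting the error at each noise level by its length scale is an idea of [OAS23].

Our query bounds hold in expectation and use the ambient dimension. Those of [CCC+26] hold on every run, adapt to intrinsic dimension, and need only a second moment. We do not determine the optimal query count for TV errors between $d^{-5/2}$ and a constant.

## 2 Main results

**Assumption 1 ($L^2$ score error).** For every $r>0$, $\ \mathbb E_{\widetilde p_r}\|\widehat s(\cdot,r)-\nabla\ln\widetilde p_r\|^2\le\varepsilon_\sigma^2/\sigma_r^4$.

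**Assumption 2 (Bounded support).** $P_{\rm data}$ is supported on $B_R(0)$.

These are the assumptions of [LLT23]. As in [CCC+26], the first is imposed at all noise levels, because the sampler chooses its levels at random. For $0\le\varepsilon_{TV}\le1$ and $0<\varepsilon_W\le R$, put
$$\tau=\max\{\varepsilon_{TV},\ \varepsilon_W^2/R^2\},\qquad \varepsilon_\star=\min\{\tau,\ \varepsilon_W\sqrt{\tau/d}\}.$$
Throughout, $C$ and $c$ denote absolute constants.

**Theorem 2.1 (Wasserstein+TV error).** Suppose Assumptions 1 and 2 hold with $\varepsilon_\sigma\le\varepsilon_\star/\ln^C(4dR/\varepsilon_W)$. There is a sampler whose output is $(\varepsilon_{TV},\varepsilon_W)$-close to $P_{\rm data}$ and whose expected number of queries is
$$\widetilde O\Big(\sqrt d+d\,(\varepsilon_\sigma/\varepsilon_\star)^2\min\{1,d^2\tau\}\Big).$$
For $\tau\le d^{-5/2}$ this is $\widetilde O(\sqrt d)$.

The case $\varepsilon_{TV}=0$ gives a pure Wasserstein guarantee.

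**Theorem 2.2 (Wasserstein error).** Suppose Assumptions 1 and 2 hold with $R\ge\sqrt d$ and $\varepsilon_\sigma\le(\varepsilon_W/R)^2/\ln^C(4dR/\varepsilon_W)$. Then $W_2$ error $\varepsilon_W$ is attained with $\widetilde O(\sqrt d+\min\{d,d^3\varepsilon_W^2/R^2\})$ expected queries.

For this conclusion, [LLT23] need $\varepsilon_\sigma=\widetilde O(\varepsilon_W^{18}/(R^{22}d^{2.25}))$. Early stopping with [CCC+26] needs $\varepsilon_\sigma=\widetilde O(\varepsilon_W^3/(R^2\sqrt d))$.

For the TV result we normalize the noise. Let $p_t$ be the density of $e^tX+Z$, and let $M_t(v)=\mathbb E[e^tX\mid e^tX+Z=v]$. If $e^t=m_r/\sigma_r$, put $\widehat M_t(v)=v+\sigma_r\widehat s(\sigma_rv,r)$. Assumption 1 then reads
$$\mathbb E_{p_t}\|\widehat M_t-M_t\|^2\le\varepsilon_\sigma^2(1+e^{2t}).\tag{1}$$

**Theorem 2.3 (TV error without amplification).** Let $T\in\mathbb R$, $0<\varepsilon<1/2$ and $\Gamma=d(2+e^TR)/\varepsilon$. Suppose Assumption 2 holds and
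$$\mathbb E_{p_t}\|\widehat M_t-M_t\|^2\le\varepsilon_{sc}^2\quad\text{for all }t\le T,\tag{2}$$
where $\varepsilon_{sc}\le\varepsilon/\ln^C\Gamma$. There is a sampler whose output is within $\varepsilon$ of $p_T$ in TV and whose expected number of queries is $\widetilde O(N_0)$, where
$$N_0=\sqrt d+\min\{d\,\varepsilon_{sc}^2/\varepsilon^2,\ d^3\varepsilon_{sc}^2/\varepsilon\}.$$
Two further properties hold.

1. If the target and the estimate depend on a random parameter, and (2) holds on average over it, then both conclusions hold on average.
2. Even if (2) fails, the expected number of queries is $\widetilde O(N_0/\varepsilon)$.

Thus $\widetilde O(\sqrt d)$ queries give TV error $\widetilde O(\varepsilon_{sc}+d^{5/2}\varepsilon_{sc}^2)$. For $\varepsilon_{sc}\le d^{-5/2}$, this meets both known lower bounds at once, up to logarithms: $\widetilde\Omega(\sqrt d)$ queries and error $\Omega(\varepsilon_{sc})$ [XP26; CCC+26, Theorem 1.2].

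**Theorem 2.4 (The threshold is sharp).** Let $d\ge C$ and $\tau\le1/100$. No sampler, whatever its number of queries, is $(\varepsilon_{TV},\varepsilon_W)$-close on all inputs that satisfy Assumptions 1 and 2 with $\varepsilon_\sigma=C\varepsilon_\star$.

## 3 Proof overview

Write $s_t=\nabla\ln p_t$, so that $s_t(v)=M_t(v)-v$. Since $\partial_tp_t=-\operatorname{div}(p_tM_t)$, the process
$$dV_t=(M_t+\eta s_t)(V_t)\,dt+\sqrt{2\eta}\,dB_t\tag{3}$$
has marginals $p_t$ for every $\eta\ge0$. For small $\eta$ it can be simulated with $\widetilde O(\sqrt d)$ queries (Sections 4 and 5). We show that a drift error $e_t$ multiplies the output density, to first order, by the conditional mean of
$$1-\int(\operatorname{div}e_t+\langle s_t,e_t\rangle)(V_t)\,dt .$$
This term is the source of the amplification.

The sampler does not know $e_t$. It does know that $d\ln p$ integrates to zero around any loop in space-time. In Section 6 we integrate the *estimated* differential along the sampler's trajectory and back along a fresh noising path. The first leg reproduces the term above. The second leg has conditional mean of order $\varepsilon_{sc}$, with no factor of $d$. Rejecting according to the loop integral therefore removes the amplification.

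The integral costs $\widetilde O(d^2)$ queries. Because it is small, we can compute it rarely and magnify it. This preserves its mean and costs only a second-order error.

Section 7 applies the resulting sampler to a sequence of posteriors, one for each length scale. Appendix A proves the lower bound.

### Notation and definitions

Fix the parameters of Theorem 2.3. Let $\ell$ be the least even integer above $C_0\ln\Gamma$, and put
$$A=\ell^{C_1},\qquad\theta=\ell^{-3}d^{-1/2}.$$
We choose the integer $C_1$ large, and then $C_0$ large.

We write $a\lesssim b$ for $a\le\ell^Cb$, with $C$ independent of $C_0$ and $C_1$. The notation $\widetilde O$ may also hide powers of $A$. A quantity is *polynomially bounded* if it is at most $(\Gamma A)^C$. It is *negligible*, written $\iota$, if its size is at most $(\Gamma A)^Ce^{-c\ell}$. "With high probability" (w.h.p.) means outside an event of negligible probability. Such events contribute $\iota$ to the mean of any variable with polynomially bounded second moment, and we use this without comment.

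Raising $\varepsilon_{sc}$ to at least $\varepsilon/(d\ln^C\Gamma)$ changes $N_0$ by at most a constant factor. So we assume that $1/\varepsilon_{sc}$ is polynomially bounded, which lets it absorb negligible terms. We project $\widehat M_t$ onto $B_{e^tR}(0)$, which cannot increase its error, and put $\rho_t=\widehat M_t-M_t$. If the target has a random parameter, expectations include it, laws are conditional on it, and test functions may depend on it.

Let $\nu=\nu_{t,v}$ be the posterior law of $x=e^tX$ given $e^tX+Z=v$. It has mean $M=M_t(v)$ and covariance $\Sigma=\Sigma_t(v)=\nabla M_t(v)$. Put
$$\bar x=x-M,\qquad z=v-x=-s-\bar x,\qquad \Lambda=\sqrt d+\|\Sigma\|_F,$$
$$S(x)=\big|\|z\|^2-d\big|/\sqrt d,\qquad\delta(x)=\langle s,\bar x\rangle+\|\bar x\|^2-\operatorname{tr}\Sigma .$$
Note that $\int\delta\,d\nu=0$. Inner products extend bilinearly to complex vectors, and $G$ denotes a fresh standard Gaussian.

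We use three standard facts about polynomials.

- A function holomorphic and polynomially bounded on a disc is within $\iota$ of its Taylor polynomial of degree $\ell-1$ on the concentric disc of a quarter the radius.
- Interpolation at $\ell$ Chebyshev nodes has sup-norm at most $\ell$.
- A polynomial of degree at most $\ell$ bounded by $1$ on an interval $J$ is bounded by $C$ within complex distance $|J|/\ell^2$ of $J$. On the real line the bound is $\cosh2<4$.

## 4 Regularity of the true score

Call $(t,v)$ *typical* if $\int e^{S/8}d\nu\le e^\ell$. For $v\sim p_t$ and $x\sim\nu$, the residual $z$ is standard Gaussian. Hence $(t,v)$ is typical with probability at least $1-Ce^{-\ell}$. At a typical point,
$$\|s\|^2+\operatorname{tr}\Sigma\le d(1+8\ell),\qquad\|\bar x\|^2\le2d(S+10\ell).\tag{4}$$

**Lemma 4.1 (Small perturbations).** Let $(t,v)$ be typical.

1. $M$ and $\Sigma$ extend holomorphically, with polynomial bounds, to $|t'-t|\le\theta$, $\|v'-e^{t'-t}v\|\le\theta$. For real $\|w\|\le\theta$, we have $\Sigma_t(v+w)\preceq2\Sigma+\iota I$.
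2. Suppose $\mathbb Ee^{\langle y,\zeta\rangle}\le e^{\|y\|^2}$ for all $y$. W.h.p., for all $\|w\|\le\theta$, the map $c\mapsto M_t(v+w+c\zeta)$ is holomorphic and polynomially bounded on $|c|\le4\theta$.
3. If $w,c$ are real and $\|w\|,|c|\le\kappa\le\theta/\ell^2$, then w.h.p. $\|M_t(v+w+cG)-M\|\lesssim\kappa\Lambda+\iota$.

*Proof.* Put $a=e^{t'-t}$. Passing to $(t',v')$ reweights the posterior by $e^\psi$, where
$$\psi=-\tfrac12(a^2-1)(\|z\|^2-d)+a\langle v'-av,\bar x\rangle .$$
Let $U=S$ in part 1 and $U=S+|\langle\zeta,\bar x\rangle|/\sqrt d$ in part 2. By (4), Markov's inequality and Cauchy–Schwarz, $\int e^{U/16}d\nu\le e^{2\ell}$ (w.h.p. in part 2). In both cases $|\psi|\le(U+\ell)/\ell^2$. Therefore $|\psi|\le1/4$ on $\{U\le100\ell\}$, and $\int_{U>100\ell}e^{|\psi|}d\nu=\iota$. The normalizer $\int e^\psi d\nu$ is then within $1/3$ of $1$. Parts 1 and 2 follow, since the support is polynomially bounded.

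For part 3, take $\zeta=G$ and define
$$n_c(G)=\int_{S\le100\ell}\bar x\,e^{c\langle G,\bar x\rangle-c^2\|\bar x\|^2/2}\,d\nu .$$
For $c'=c\sqrt\ell$,
$$\mathbb E\|n_{c'}\|^2=\iint_{S,S'\le100\ell}\langle\bar x,\bar x'\rangle e^{c'^2\langle\bar x,\bar x'\rangle}d\nu\,d\nu\le2c'^2\|\Sigma\|_F^2+\iota .$$
Gaussian hypercontractivity gives $\|n_c\|_{L^\ell}\le\|n_{c'}\|_{L^2}$. So $\|n_c\|\lesssim\kappa\Lambda+\iota$ w.h.p.

Up to a constant, the exponent we need differs from the one in $n_c$ by $\psi_1=\langle w-c^2s,\bar x\rangle+c^2(\|z\|^2-d)/2$. This satisfies $\int\psi_1^2d\nu\lesssim\kappa^2\Lambda$. Both exponents are bounded by $1/4$ on $\{U\le100\ell\}$. Including $\psi_1$ therefore changes the numerator of the mean by at most $C\|\Sigma\|_{\rm op}^{1/2}\|\psi_1\|_{L^2(\nu)}+\iota\lesssim\kappa\Lambda+\iota$, and the denominator is at least $1/2$. ∎

The next lemma controls overlaps between posterior samples. It uses the Gaussian change-of-variables formula, as in [Ram74].

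**Lemma 4.2 (Overlaps).** For $v\sim p_t$, w.h.p. the point $(t,v)$ is *good*. This means that it is typical and that there is a set $\mathcal G$ with $\nu(\mathcal G^c)\le e^{-\ell}$ on which $S\le100\ell$ and
$$\int\big(\langle\bar x,\bar x'\rangle-\delta(x)\big)_+\,d\nu(x')\lesssim\Lambda .\tag{5}$$
In particular, $-\delta\lesssim\Lambda$ and $|\delta|+\|\bar x\|^2\lesssim d$ on $\mathcal G$.

*Proof.* Let $\varphi$ be smooth and convex and let $\lambda>0$. The map $z\mapsto z+\lambda\nabla\varphi(z)$ is injective. Changing variables and using $\ln(1+y)\ge y-y^2/2$ for $y\ge0$ gives
$$\mathbb E\exp\Big(\lambda(\Delta\varphi-\langle Z,\nabla\varphi\rangle)-\tfrac{\lambda^2}2\big(\|\nabla\varphi\|^2+\|\nabla^2\varphi\|_F^2\big)\Big)\le1 .$$
So with probability at least $1-e^{-3\ell}$,
$$\Delta\varphi-\langle Z,\nabla\varphi\rangle\le3\ell/\lambda+\tfrac\lambda2\big(\|\nabla\varphi\|^2+\|\nabla^2\varphi\|_F^2\big).\tag{6}$$

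Condition on the signal $x$, so that $v=x+Z$. For an integer $k\ge1$, let $\mathcal B=\{x':\|x'-x\|^2\le k\}$. Apply (6) to
$$\varphi(z)=\ln\int_{\mathcal B}e^{\langle z,x'-x\rangle-\|x'-x\|^2/2}\,\mathrm{Law}(e^tX)(dx').$$
Take a union bound over dyadic $\lambda\in[\Gamma^{-C},1]$ and over all $k\le\lceil4e^{2t}R^2\rceil$.

Let $w=\nu(\mathcal B)$ and $b=\mathbb E_\nu[\bar x'\mid\mathcal B]$. Then $\nabla\varphi=b-\bar x$, $\ \nabla^2\varphi\preceq\Sigma/w$, and $w\|b\|^2\le\|\Sigma\|_{\rm op}$. The left side of (6) equals
$$\mathbb E_\nu\big[\langle\bar x,\bar x'\rangle+\delta(x')-\delta(x)\mid\mathcal B\big]-\|b\|^2 .$$
Suppose $v$ is typical and $S(x)\le100\ell$. Choosing $\lambda$ within a factor $2$ of $w/\Lambda$ gives
$$\int_{\mathcal B}\big(\langle\bar x,\bar x'\rangle+\delta(x')-\delta(x)\big)\,d\nu(x')\lesssim\Lambda .\tag{7}$$
If $w$ is too small for this choice, (7) holds because its integrand is $\lesssim\Gamma^3$. By Markov's inequality, w.h.p. over $v$ the signals for which all this holds form a set $\mathcal G$ with $\nu(\mathcal G^c)\le e^{-\ell}$.

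For the largest $k$, the ball contains the whole support, and (7) says $-\delta\lesssim\Lambda$ on $\mathcal G$. Since $\delta$ has mean zero, $\int|\delta|\,d\nu\lesssim\Lambda$. Expanding squares shows that
$$\langle\bar x,\bar x'\rangle-\delta(x)=\tfrac12\big(k_x-\|x'-x\|^2\big)+\delta(x')-\tfrac12(\|z'\|^2-d),$$
where $k_x$ does not depend on $x'$. The last two terms have $L^1(\nu)$ norm $\lesssim\Lambda$. If $k_x>0$, apply (7) with $k=\lceil k_x\rceil$, capped at its largest value. This gives $\int(k_x-\|x'-x\|^2)_+d\nu\lesssim\Lambda$, which is trivial if $k_x\le0$. Now (5) follows. ∎

Let $\Phi_t$ solve the probability flow $\Phi_t'=M_t(\Phi_t)$ on $I=[a,a+h]$. If $\Phi_a\sim p_a$, then $\Phi_t\sim p_t$. Cut $I$ into *pieces* at the offsets
$$r_0=0,\qquad r_{j+1}=r_j+(r_j+1/d)\,\ell^{-C_2},$$
where $C_2$ is a large absolute constant. For $h\le1$ the number of pieces is $\lesssim1$.

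**Lemma 4.3 (The flow is piecewise polynomial).** Let $\Phi_a\sim p_a$, and let $\Lambda_t$ be the value of $\Lambda$ at $(t,\Phi_t)$. W.h.p., if $h\Lambda_a\le A^{-1/2}$, then $\Lambda_t\le3\Lambda_a$ and $\|s_t(\Phi_t)\|\lesssim\sqrt d$ on $I$. Moreover, on each piece $\Phi'$ is within $\iota$ of a polynomial of degree less than $\ell$.

*Proof.* By Lemma 4.2 and Fubini, w.h.p. $(t,\Phi_t)$ is good at $t=a$ and outside a set of times of negligible length. Unmarked quantities refer to time $a$. Put $u=e^{t-a}-1$, and let $\mu_u$ be the posterior of $e^aX$ at $(t,\Phi_t)$.

*Weights grow slowly.* The $t$-derivative of the posterior log-density is $-\delta_t$. So for bounded $f\ge0$,
$$\tfrac d{dt}\mu_u(f)\le\ell^C\Lambda_t\,\mu_u(f)+\iota_t\sup f,\qquad\textstyle\int\iota_t\,dt=\iota .$$
As long as $\Lambda_t\le3\Lambda$, Grönwall's inequality gives
$$\mu_u(f)\le2\mu_{u'}(f)+\iota\sup f\qquad(u'\le u).\tag{8}$$
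Taking $f=\langle y,\bar x\rangle^2$ gives $\Sigma_t\preceq e^{2h}(2\Sigma+\iota I)$, and hence $\Lambda_t<3\Lambda$. By continuity both statements hold on all of $I$.

Let $m_u=\mu_u(\bar x)$ and $w_u=\int_0^um$. Then
$$\Phi_t=(1+u)M-s+w_u,\qquad\Phi'_t=(1+u)(M+m_u).\tag{9}$$
By (8), $\|m_u\|\lesssim\sqrt d$. This proves the bound on $s_t(\Phi_t)=\Phi_t'-\Phi_t$.

*Rapidly varying weights die out.* Put $H(x,x')=\delta(x)-\langle\bar x,\bar x'\rangle$, $\ g_u(x)=\mu_u(H(x,\cdot))$ and $D_u(x)=\mu_u(|H(x,\cdot)|)$. By (9), $\mu_u\propto e^{\psi_u}\nu$, where
$$\psi_u=(1+u)\langle w_u,\bar x\rangle-u\delta-\tfrac{u^2}2\|\bar x\|^2=-(1+u)\int_0^ug+u^2\big(\delta-\tfrac12\|\bar x\|^2\big).$$
Jensen's inequality and the first form give $\int e^{\psi_u}d\nu\ge1/2$.

For $x\in\mathcal G$ and $u'\le u$, (5) and (8) give $g_{u'}\ge D_u/2-\ell^C\Lambda$. Hence $\psi_u\le1-uD_u/2$ on $\mathcal G$. We also have $D_u\lesssim d$ there. Consequently the set $\mathcal G_u=\{x\in\mathcal G:uD_u\le2\ell\}$ has $\mu_u$-mass $1-\iota$, and on it
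$$D_u\lesssim1/(u+1/d).\tag{10}$$
By (8), its mass stays $1-\iota$ at later times.

*Analytic continuation.* Let a piece start at $u_1$ and have nominal length $h_1=r_{j+1}-r_j$. For a bounded function $\chi$, let $\mu^\chi$ be the normalization of $e^\chi\mathbf 1_{\mathcal G_{u_1}}\mu_{u_1}$. For complex $|u-u_1|\le8h_1$ and $x\in\mathcal G_{u_1}$, consider the equation
$$\chi_u(x)=-(1+u)\int_{u_1}^u\mu^{\chi_{u'}}(H(x,\cdot))\,du'-(u-u_1)\int_0^{u_1}g+(u^2-u_1^2)\big(\delta-\tfrac12\|\bar x\|^2\big).$$
The last two terms are at most $\ell^Ch_1(u_1+h_1)d\le\ell^{C-C_2}$, with $C$ independent of $C_2$. On $\{\sup|\chi|\le1/4\}$, the density of $\mu^\chi$ is bounded and Lipschitz in $\chi$, with absolute constants. By (10), for large $C_2$ the right side is a $\frac12$-contraction into $\{\sup|\chi|\le1/8\}$. It therefore has a fixed point that is holomorphic in $u$.

On the real piece, $\psi_u-\psi_{u_1}$ starts at zero and solves the same equation up to $\iota$. By continuity and contraction it stays within $\iota$ of the fixed point. Thus $m_u$ is within $\iota$ of the bounded holomorphic function $\mu^{\chi_u}(\bar x)$. Apply (9) and truncate the Taylor series in $t$. ∎

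## 5 Simulating the reverse process to first order

### 5.1 Estimating values and derivatives

Let $c_1,\dots,c_\ell$ be the Chebyshev nodes of $[-\theta,\theta]$, so that $|c_i|\ge\theta/\ell$. Let $\lambda_i$ be the weights that evaluate the interpolant at $0$. Let $b$ be uniform in the ball of radius $\sqrt d$, and $\xi$ uniform on its boundary. Let $\xi_1,\dots,\xi_d$ be a uniformly random orthogonal frame of vectors of length $\sqrt d$. For a vector field $f$, define at $v$
$$\mathsf V[f]=\sum_i\lambda_if\big(v+c_i(G+b)\big),$$
$$\mathsf J_\xi[f]=\sum_i\lambda_i\frac{f(v+c_i(G+\xi))-f(v+c_i(G-\xi))}{2c_i},\qquad\mathsf D[f]=\frac1d\sum_j\langle\xi_j,\mathsf J_{\xi_j}[f]\rangle .$$
Every call uses fresh randomness. The first two estimators cost $O(\ell)$ queries, and the third costs $O(d\ell)$. Define the *smoothed error* $e_t(v)=\mathbb E\,\mathsf V[\rho_t]$. It is smooth in $v$, with bounded derivatives.

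**Lemma 5.1.** Suppose the law of $v^\circ$ is at most $Cp_t$ plus a measure of negligible mass. Let $v$ be any random point, and let the call be independent of $(v,v^\circ)$. Restricted to the event $\|v-v^\circ\|\le\omega$, where $\omega\le\theta/\ell^2$, the following hold.

1. W.h.p., $\mathsf V[M_t]$, $\mathsf J_\xi[M_t]$ and $\mathsf D[M_t]$ are within $\iota$ of $M_t(v)$, $\Sigma_t(v)\xi$ and $\operatorname{tr}\Sigma_t(v)$.
2. $\mathbb E\|\mathsf V[\rho_t]\|^2\lesssim\varepsilon_{sc}^2$ and $\mathbb E\|\mathsf J_\xi[\rho_t]\|^2+\mathbb E\,\mathsf D[\rho_t]^2\lesssim d\varepsilon_{sc}^2$.
3. The conditional mean of $\mathsf D[\rho_t]$ is $\operatorname{div}e_t(v)$, and
$$\mathbb E\|e_t(v)-e_t(v^\circ)\|^2\lesssim\omega^2d\,\varepsilon_{sc}^2,\qquad\mathbb E|\operatorname{div}e_t(v)-\operatorname{div}e_t(v^\circ)|^2\lesssim\omega^2d^2\varepsilon_{sc}^2 .$$

*Proof.* Part 1 follows from Lemma 4.1(2) and Taylor approximation.

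For part 2, the Gaussian density ratio gives
$$N(w,c^2I)\le C\,N(0,c^2I)+(\text{mass }\iota)\qquad\text{if }\|w\|\le|c|/\sqrt\ell .\tag{11}$$
Apply (11) to $c_iG$ to replace $v$ by $v^\circ$. Next, $p_t$ is a mixture of unit Gaussians, and the displacement $c_i(G\pm\xi)$ or $c_i(G+b)$ has norm at most $\ell^{-1/2}$ w.h.p. So (11) removes that displacement too. Up to a constant factor and negligible mass, the query point $y$ thus has law $p_t$ and is independent of $\xi$. Under that law $\mathbb E\langle\xi,\rho_t(y)\rangle^2=\mathbb E\|\rho_t(y)\|^2\le\varepsilon_{sc}^2$. It remains to use $c_i^{-2}\lesssim d$.

For part 3, the divergence theorem gives $\mathbb E\langle\xi,f(v+c\xi)\rangle=c\operatorname{div}\mathbb Ef(v+cb)$, which identifies the mean. Each summand of $e_t$ or $\operatorname{div}e_t$ has the form $\mathbb E_Gf(v+c_iG)$, and the proof of part 2 bounds $\mathbb E\|f(v^\circ+c_iG)\|^2$. Apply Cauchy–Schwarz with $\chi^2\big(N(v,c_i^2I)\,\|\,N(v^\circ,c_i^2I)\big)\lesssim\omega^2d$. ∎

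### 5.2 The base sampler

Fix an integer $N\in[\sqrt d,d]$ and $\eta\in\{N/d,\ N/d^3\}$. Draw $\varrho$ uniformly from $[1,2]$ and put $t_0=T-\varrho\ell$. Divide $[t_0,T]$ into $2AN\ell$ equal intervals, and draw $V_{t_0}\sim N(0,I)$. Repeatedly process the leftmost remaining interval $I=[a,a+h]$ as follows, with $\kappa=\sqrt{2\eta h}$.

**Test.** Compute $\|\mathsf J_\xi[\widehat M_a]\|$ at $V_a$ for $\ell$ independent $\xi$. If the maximum exceeds $1/(Ah)$ and $h>1/(Ad)$, replace $I$ by its two halves. Otherwise perform the next two steps.

**Predict.** Construct a continuous path $\widehat\Phi$ from $\widehat\Phi_a=V_a$, one piece at a time. On a piece $J$, start with the constant polynomial on the initial subinterval of length $e^{-\ell}|J|$. Repeatedly lengthen the subinterval by the factor $1+\ell^{-2}$, capped at $J$. Each time, evaluate $\mathsf V[\widehat M_t]$ along the previous polynomial at the $\ell$ new Chebyshev nodes. Then interpolate, and integrate from the initial value of the piece.

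**Draw the endpoint.** At $t=a+hu$ and $v=\widehat\Phi_t+\kappa y$, put
$$\widehat b(u,y)=\tfrac h\kappa\big((1+\eta)\mathsf V[\widehat M_t]-\eta v-\widehat\Phi_t'\big).$$
Let $W$ be a Brownian motion on $[0,1]$. For each $n\le\ell$, draw $0<u_1<\dots<u_n<u_{n+1}=1$ with density $k_n^{-1}\prod_{i=1}^n(u_{i+1}-u_i)^{-1/2}$. The normalizer satisfies $k_n\le2^n$. With $G_i=(W_{u_{i+1}}-W_{u_i})/\sqrt{u_{i+1}-u_i}$, form
$$\mathsf H=1+\sum_{n=1}^\ell k_n\prod_{i=1}^n\operatorname{clip}_{1/8}\langle\widehat b(u_i,W_{u_i}),G_i\rangle,$$
where $\operatorname{clip}_\alpha$ is projection onto $[-\alpha,\alpha]$. With probability $\mathsf H/2$, set $V_{a+h}=\widehat\Phi_{a+h}+\kappa W_1$. Otherwise redraw.

This clipped parametrix is adapted from [WZ26]. We have $|\mathsf H-1|\le1/3$, and $\mathbb E\mathsf H=1$ by symmetry of $G_n$. The accepted $W_1$ therefore has law $\mathbb E[\mathsf H\,\delta_{W_1}]$, and each interval costs $\widetilde O(1)$ expected queries. Note that
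$$\frac1{2Ad}\le h\le\frac1{AN},\qquad\kappa^2\le\frac2{Ad}.\tag{12}$$

The *record* of a run consists of $\varrho$, the starting point, the tests, the predictors and the endpoints. Let $\mathbb Q$ be its law. Let $\mathbb P$ be the law under which $V$ solves (3) from $p_{t_0}$, while tests and predictors are computed by the same rules. Unmarked expectations refer to $\mathbb P$.

Under $\mathbb P$ we may run the test and the predictor on *every* interval of the dyadic tree, visited or not. We let $\Phi$ be the flow from $V_a\sim p_a$. The lengths of all these intervals sum to $\lesssim1$.

**Lemma 5.2.** Outside an event of probability $\widetilde O(h\varepsilon_{sc}^2/\eta)$, the interval $I$ is *regular*, in the following sense. If it is split, then $h\Lambda_a\ge\ell^{-C}/A$. If it is not split, then $h\Lambda_a\le A^{-1/2}$, the conclusions of Lemma 4.3 hold, and on $I$
$$\|\widehat\Phi-\Phi\|\le\kappa,\qquad\|\widehat\Phi'-\Phi'\|\lesssim\vartheta:=\kappa/(h\sqrt A).$$

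*Proof.* W.h.p. the maximum of the $\ell$ values $\|\Sigma\xi\|$ lies between $\|\Sigma\|_F/2$ and $\sqrt\ell\,\|\Sigma\|_F$. The lower bound is the Paley–Zygmund inequality. The upper bound follows by bounding the coordinates of $\xi$ in an eigenbasis. By Lemma 5.1, the test errs by more than $1/(2Ah)$ with probability $\widetilde O(h^2d\varepsilon_{sc}^2)$, and $hd\le1/\eta$. Together with (12) and $\Lambda_a\lesssim d$, this proves the claims about $h\Lambda_a$.

For the predictor, w.h.p. $(t,\Phi_t)$ is typical at each of its $\widetilde O(1)$ call times. On each piece, replace $\Phi$ by the polynomial supplied by Lemma 4.3. Suppose every call so far was within $\vartheta$ of the true $M_t$ at the point of the call. Let $E$ be the largest position error so far, with each polynomial measured on its own subinterval.

The next calls are within $4E+\iota$ of $\Phi$. By Lemma 4.1(1), if they too are $\vartheta$-accurate, the new velocity error is $\lesssim\Lambda_aE+\vartheta$. Integrating over this piece and the preceding ones, the new position error is $\lesssim A^{-1/2}E+h\vartheta$. By induction, $E\lesssim h\vartheta=\kappa/\sqrt A$.

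Hence every call up to and including the first inaccurate one lies within $\kappa$ of $\Phi$. By Lemma 5.1, an inaccurate call occurs with probability $\widetilde O(\varepsilon_{sc}^2/\vartheta^2)=\widetilde O(h\varepsilon_{sc}^2/\eta)$. ∎

### 5.3 Expanding the output law

Define
$$\Xi=\frac{1+\eta}{\sqrt{2\eta}}\int_{t_0}^T\langle e_t(V_t),dB_t\rangle,$$
and let $\Xi_I$ be its increment over $I$. By Lemma 5.1, $\mathbb E\Xi^2\lesssim\varepsilon_{sc}^2/\eta$. Given the past and the predictor, let $K$ and $\widehat K$ be the laws of $V_{a+h}$ under $\mathbb P$ and $\mathbb Q$. Let $f$ be the conditional mean of $\Xi_I$ given also $V_{a+h}$. The norm of a signed measure is its total mass in absolute value.

**Lemma 5.3 (One step).** We have
$$\mathbb E\big[\|\widehat K-(1+f)K\|\,;\ I\text{ regular and not split}\big]=\widetilde O(h\varepsilon_{sc}^2/\eta).$$

*Proof.* We work on the stated event, and negligible errors are meant after averaging over the past. Under $\mathbb P$, the process $Y_u=(V_t-\widehat\Phi_t)/\kappa$ has unit diffusion and drift
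$$b(u,y)=\tfrac h\kappa\big(M_t(v)+\eta s_t(v)-\widehat\Phi_t'\big),\qquad v=\widehat\Phi_t+\kappa y .$$
For each $u$, Lemmas 4.1(3) and 5.2 give, w.h.p.,
$$\|b(u,W_u)\|\lesssim h\Lambda_a+h\vartheta/\kappa+\kappa\sqrt d\lesssim A^{-1/2}.$$
Let $b^\circ$ be the projection of $b$ onto the ball of radius $\ell^{-2}$, and let $\mathbb P^\circ$ be the path law with drift $b^\circ$. Its density with respect to Wiener measure has second moment at most $2$. Hence $\mathbb E^\circ\int\|b-b^\circ\|^2du=\iota$. By Girsanov's theorem and Pinsker's inequality, $\mathbb P^\circ$ is within $\iota$ of the law of $Y$.

Now consider any measurable drift $b_1$ bounded by $1/4$. Duhamel's formula for the heat semigroup $\mathcal H$ reads
$$\mathbb E^{b_1}g(Y_1)=\mathbb Eg(W_1)+\int_0^1\mathbb E^{b_1}\langle b_1,\nabla\mathcal H_{1-u}g\rangle(u,Y_u)\,du,$$
where $\nabla\mathcal H_rg(y)=\mathbb E[g(y+\sqrt rG)G]/\sqrt r$. Iterating gives the absolutely convergent series
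$$\mathbb E^{b_1}g(Y_1)=\mathbb E\Big[g(W_1)\Big(1+\sum_{n\ge1}k_n\prod_{i=1}^n\langle b_1(u_i,W_{u_i}),G_i\rangle\Big)\Big].\tag{13}$$
At $b_1=b^\circ$, this represents $K$ up to $\iota$. Put $\beta=\frac h\kappa(1+\eta)e_t(v)$. By Girsanov's theorem, the derivative of (13) at $b^\circ$ in the direction $\beta$ is $\mathbb E^\circ[g(Y_1)\int\langle\beta,dY-b^\circ du\rangle]$. This represents $fK$ up to $\iota$. In both series the terms $n>\ell$ are negligible.

We compare these with $\mathsf H$. By (11), Lemma 5.1 applies to its calls with $v^\circ=\Phi_t+\kappa W_u$. So w.h.p. the $i$th factor equals $\operatorname{clip}_{1/8}(y_i+d_i)+\iota$, where
$$y_i=\langle b^\circ,G_i\rangle,\qquad|y_i|\le\tfrac1{16},\qquad d_i=\tfrac h\kappa(1+\eta)\langle\mathsf V[\rho_t],G_i\rangle .$$
Clipping changes $y_i+d_i$ by at most $16d_i^2$, and the clipped value is within $|d_i|$ of $y_i$. Taylor's formula on $[-\frac18,\frac18]^n$ gives
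$$k_n\Big|\prod_i\operatorname{clip}_{1/8}(y_i+d_i)-\prod_iy_i-\sum_id_i\prod_{j\ne i}y_j\Big|\le Cn\sum_id_i^2 .$$
Averaging over the randomness of the calls replaces $d_i$ by $\langle\beta,G_i\rangle$. The two subtracted terms thus yield (13) and its derivative. Finally, $\mathbb Ed_i^2\lesssim h^2\varepsilon_{sc}^2/\kappa^2\le h\varepsilon_{sc}^2/\eta$. ∎

**Lemma 5.4 (Composing steps).** Let two finite random sequences have laws $\mathbb P,\mathbb Q$ and conditional kernels $K_n,\widehat K_n$. Let $f_n$ be $\mathbb P$-martingale differences. Then
$$\Big\|\mathbb Q-\Big(1+\sum_nf_n\Big)\mathbb P\Big\|\le CE,\qquad\text{where }E=\mathbb E\sum_n\big(\|\widehat K_n-(1+f_n)K_n\|+f_n^2\big).$$

*Proof.* Replace $f_n$ by $\operatorname{clip}_{1/4}f_n$ minus its conditional mean. This changes both sides by $O(E)$, so assume $|f_n|\le1/2$.

Let $\Pi_n=\prod_{i\le n}(1+f_i)$, stopped at the first time $n_*$ that it exceeds $2$. Doob's inequality gives $\mathbb E\sup_n(\Pi_n-1)^2\le16E$, so $\mathbb P(n_*<\infty)\le16E$. Let $\mathbb Q'$ use the kernels $\widehat K_n$ through time $n_*$ and $K_n$ afterwards. Telescoping, with $\Pi_{n-1}\le2$ for $n\le n_*$, gives $\|\mathbb Q'-\Pi_\infty\mathbb P\|\le2E$. Since $\Pi_\infty\le3$, we get $\mathbb Q'(n_*<\infty)\le CE$, and so $\|\mathbb Q-\mathbb Q'\|\le CE$.

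Finally,
$$\Pi_\infty-1-\sum_nf_n=\sum_{n\le n_*}(\Pi_{n-1}-1)f_n-\sum_{n>n_*}f_n .$$
The first sum has $L^1$ norm at most $CE$ by the Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities. The second has $L^1$ norm at most $(E\,\mathbb P(n_*<\infty))^{1/2}\le4E$. ∎

**Theorem 5.5.** There is $\mathcal E=\widetilde O(\varepsilon_{sc}^2/\eta)$ such that $\mathbb E\Xi^2\le\mathcal E$ and, for every function $|g|\le1$ of the record,
$$|\mathbb E_{\mathbb Q}\,g-\mathbb E[g(1+\Xi)]|\le\mathcal E .$$
Moreover, there is an event $\Omega$ with $\mathbb P(\Omega^c)\le\mathcal E$ on which every interval is regular and $\|V_t-\Phi_t\|\lesssim\kappa\sqrt d$ throughout every step.

*Proof.* Apply Lemma 5.4 to the record. The initial laws differ by at most $e^{t_0}R=\iota$. Tests and predictors have the same kernels under both laws. On an irregular step, $\|\widehat K-(1+f)K\|\le3+K(f^2)$. Now sum Lemmas 5.2 and 5.3 over the tree, and use $\mathbb E\sum f^2\le\mathbb E\Xi^2$. By the Markov property, $\sum f$ is the conditional mean of $\Xi$ given the record.

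For the last claim, $\sup_u\|Y_u\|\lesssim\sqrt d$ w.h.p. under each law $\mathbb P^\circ$ in the proof of Lemma 5.3. ∎

## 6 Cancelling the first-order error

In this section $\eta=N/d^3$ and $\alpha=N/d^2$. Along any curve $(t(u),v(u))$,
$$\frac d{du}\ln p_t(v)=\langle M_t-v,\ v'-t'M_t\rangle-t'\operatorname{tr}\Sigma_t.\tag{14}$$
Along the probability flow this is the likelihood formula of [SSK+21]. Likelihoods obtained by noising appear in [KBV23], and the consistency of scores across noise levels is used for training in [Lai+23]. Evaluating a small correction rarely and magnifying it is a standard debiasing device [RG15].

We integrate (14) along two legs.

- The **first leg** is $(t,\gamma_t)$ for $t\in[t_0,T]$. On each step, $\gamma_t=\widehat\Phi_t+\frac{t-a}h(V_{a+h}-\widehat\Phi_{a+h})$. Cut each piece $J$ into $\lceil A(1+d|J|)\rceil$ equal arcs.
- The **second leg** is $t(u)=T-\ln\cosh u$, $\ v(u)=(V_T+G\sinh u)/\cosh u$, from $u=0$ until $t(u)=t_0$. Cut it into $\widetilde O(d)$ arcs of length at most $1/(Ad)$.

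Let $\widehat F$ be the right side of (14), with both occurrences of $M_t$ replaced by one call $\mathsf V[\widehat M_t]$ and with $\operatorname{tr}\Sigma_t$ replaced by $\mathsf D[\widehat M_t]$. On an arc of length $l$, let $\pi$ interpolate $\widehat F$ at $\ell$ Chebyshev nodes, and let $u_*$ be uniform on the arc. We use the quadrature rule
$$\int\pi+l\big(\widehat F(u_*)-\pi(u_*)\big).$$
It is linear, with coefficients $\lesssim l$. It is exact for polynomials of degree less than $\ell$, and unbiased for every integrable function.

Let $L$ be the sum of these quadratures plus $\frac12(\|v_{\rm end}\|^2-\|V_{t_0}\|^2)$, where $v_{\rm end}$ is the end of the second leg. The last term closes the loop at time $t_0$, where $p_{t_0}$ is essentially Gaussian. By (12) there are $\widetilde O(d)$ arcs, so $L$ costs $\widetilde O(d^2)$ queries.

> **Algorithm 1 (Loop-corrected sampler).**
> 1. Run the base sampler.
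> 2. With probability $1-\alpha$, accept $V_T$ with probability $\frac12$.
> 3. Otherwise compute $L$, and accept $V_T$ with probability $\frac12\big(1-\operatorname{clip}_\alpha(L)/\alpha\big)$.
> 4. On rejection, start again.

Given the record, the acceptance probability is $(1-\bar L)/2\ge1/4$, where $\bar L=\mathbb E[\operatorname{clip}_\alpha L\mid\text{record}]$. Put $\mathcal D_t=\operatorname{div}e_t+\langle s_t,e_t\rangle$ and
$$L_1=-\int_{t_0}^T\mathcal D_t(V_t)\,dt,\qquad L_2=2\int_{t_0}^T\mathbb E[\mathcal D_t(\widetilde V_t)\mid V_T]\,dt,$$
where $\widetilde V_t\sim p_t$ is the point of the second leg at time $t$. Lemma 5.1 gives $\mathbb EL_1^2+\mathbb EL_2^2\lesssim d\varepsilon_{sc}^2$.

**Lemma 6.1 (What the loop measures).** We have
$$\mathbb E|\bar L-L_1-L_2|=\widetilde O(\varepsilon_{sc}+d^3\varepsilon_{sc}^2/N),\qquad\mathbb E\bar L^2=\widetilde O(d^3\varepsilon_{sc}^2/N).$$

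*Proof.* The event $\Omega$ of Theorem 5.5 does not depend on the fresh randomness used for $L$. By Cauchy–Schwarz and $|\bar L|\le1$, its complement contributes $\widetilde O(d^3\varepsilon_{sc}^2/N)$ to both quantities. We have $\kappa^2\le2/(Ad^3)$ and $\kappa\sqrt d/h\le2\sqrt A$. So on $\Omega$,
$$\|\gamma_t-V_t\|+\|\gamma_t-\Phi_t\|\lesssim\frac1{d\sqrt A},\qquad\|\gamma_t'-\Phi_t'\|\lesssim\sqrt A .\tag{15}$$
In particular, Lemma 5.1 applies on the first leg with $v^\circ=V_t$ and $\omega\le1/d$. On the second leg it applies with $v^\circ=v$.

Let $F$ be the true integrand (14). By linearity of the estimators, w.h.p. at every evaluation
$$\widehat F=F+F_{\rm lin}-t'\|\mathsf V[\rho_t]\|^2+\iota,\qquad F_{\rm lin}=\langle\mathsf V[\rho_t],\ v'-t'M_t-t's_t\rangle-t'\mathsf D[\rho_t].$$

*The true part cancels.* W.h.p., at the center of each arc the point $V_t$ (first leg) or $v(u)$ (second leg) is typical. We claim that on the disc of radius $4l$ about the center, the curve stays in the region of Lemma 4.1(1).

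On the first leg, $\gamma'-\gamma$ is a polynomial of degree at most $\ell$. By (15) and Lemma 4.3, it is $\lesssim\sqrt A+\sqrt d$ on the piece, and hence on the disc. The claim follows from $(e^{-t}\gamma)'=e^{-t}(\gamma'-\gamma)$ and $l\le1/(Ad)$. On the second leg, with center $u_c$, it follows from
$$v(u)-e^{t(u)-t(u_c)}v(u_c)=G\,\frac{\sinh u-\sinh u_c}{\cosh u}.$$
So $F$ is holomorphic on each disc, and the quadratures of $F$ sum to $\ln p_{t_0}(v_{\rm end})-\ln p_{t_0}(V_{t_0})+\iota$. Since $e^{t_0}R=\iota$, the closing term cancels this up to $\iota$.

*Clipping is a second-order effect.* Let $L_{\rm lin}$ be the sum of the quadratures of $F_{\rm lin}$. On the first leg, at typical $V_t$, (15) and Lemma 4.1(1) give
$$\|\gamma_t'-M_t(\gamma_t)\|+\|s_t(\gamma_t)-s_t(V_t)\|=\widetilde O(1).\tag{16}$$
On the second leg, $t'=-\tanh u$ and $v'=G-v\tanh u$, so
$$v'-t'M_t-t's_t=G+2s_t\tanh u.\tag{17}$$
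In both cases the vector paired with $\mathsf V[\rho_t]$ has norm $\widetilde O(\sqrt d)$ w.h.p. The arcs of the whole tree and of the second leg have total length $\lesssim1$. Lemma 5.1(2) and Cauchy–Schwarz therefore give
$$\mathbb E[L_{\rm lin}^2;\Omega]=\widetilde O(d\varepsilon_{sc}^2),\qquad\mathbb E[|L-L_{\rm lin}|;\Omega]=\widetilde O(\varepsilon_{sc}^2).$$
These imply the bound on $\mathbb E\bar L^2$. Also $|\operatorname{clip}_\alpha L-L_{\rm lin}|\le|L-L_{\rm lin}|+L_{\rm lin}^2/\alpha$. So replacing $\operatorname{clip}_\alpha L$ by $L_{\rm lin}$ costs $\widetilde O(d^3\varepsilon_{sc}^2/N)$.

*The mean of the linear part.* By unbiasedness, the first leg contributes
$$\int\Big(\langle e_t,\ \gamma_t'-M_t-s_t\rangle-\operatorname{div}e_t\Big)(\gamma_t)\,dt .$$
By (16) and Lemma 5.1(3) with $\omega\le1/d$, this is within $\widetilde O(\varepsilon_{sc})$ of $L_1$ in $L^1(\Omega)$. By (17), the second leg contributes
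$$\mathbb E_G\int\Big(\langle e_t,G\rangle+\tanh u\,\big(2\langle s_t,e_t\rangle+\operatorname{div}e_t\big)\Big)du .$$
Gaussian integration by parts gives $\mathbb E_G\langle e_t,G\rangle=\tanh u\ \mathbb E_G\operatorname{div}e_t$. Since $|dt|=\tanh u\,du$, this contribution is exactly $L_2$. ∎

**Lemma 6.2 (What remains).** For every $g=g(V_T)$ with $|g|\le1$,
$$|\mathbb E[g(\Xi-L_1)]|+|\mathbb E[gL_2]|\lesssim\varepsilon_{sc}.$$

*Proof.* By approximation, assume $g$ is smooth with bounded derivatives. Let $g_t(v)=\mathbb E[g\mid V_t=v]$. Itô's isometry and integration by parts against $p_t$ give
$$\mathbb E[g\,\Xi]=(1+\eta)\int\mathbb E_{p_t}\langle\nabla g_t,e_t\rangle\,dt=-(1+\eta)\int\mathbb E_{p_t}[g_t\mathcal D_t]\,dt=(1+\eta)\,\mathbb E[gL_1].$$
Hence $|\mathbb E[g(\Xi-L_1)]|\le\eta\,\mathbb E|\Xi|\lesssim\varepsilon_{sc}$.

Next let $\widetilde g_t(v)=\mathbb E[g\mid\widetilde V_t=v]$. The point $\widetilde V_t$ is obtained from $V_T$ by an Ornstein–Uhlenbeck transition, whose time reversal is (3) with $\eta=1$. Itô's isometry for that process gives $2\int\mathbb E_{p_t}\|\nabla\widetilde g_t\|^2dt\le1$. Therefore
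$$|\mathbb E[gL_2]|=2\Big|\int\mathbb E_{p_t}\langle\nabla\widetilde g_t,e_t\rangle\,dt\Big|\le\Big(2\int\mathbb E_{p_t}\|e_t\|^2dt\Big)^{1/2}\lesssim\varepsilon_{sc}.\qquad∎$$

## 7 Guarantees under an $L^2$-accurate score estimate

### 7.1 TV error guarantees

*Proof of Theorem 2.3.* It suffices to obtain error $O(\varepsilon)$.

**Accuracy.** With $\eta=N/d$, Theorem 5.5 shows that the base sampler has TV error at most $\sqrt{\mathcal E}+\mathcal E$, where $\mathcal E=\widetilde O(d\varepsilon_{sc}^2/N)$. This is the known trade-off.

With $\eta=N/d^3$, use Algorithm 1. Its output law is the normalization of the measure $\mu(g)=\mathbb E_{\mathbb Q}[g(V_T)(1-\bar L)]$. For $|g|\le1$, Theorem 5.5 gives
$$\mu(g)-\mathbb Eg=\mathbb E[g(\Xi-L_1)]-\mathbb E[gL_2]-\mathbb E[g(\bar L-L_1-L_2)]-\mathbb E[g\bar L\,\Xi]+O(\mathcal E).$$
Lemmas 6.1 and 6.2 and Cauchy–Schwarz yield
$$\|\mu-p_T\|=\widetilde O(\varepsilon_{sc}+d^3\varepsilon_{sc}^2/N).$$
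Normalization at most doubles this distance.

Choose the sampler that corresponds to the smaller term in $N_0$. Then some $N=\widetilde O(N_0)$ makes both the error and $\mathcal E$ at most $\varepsilon$. The hypothesis $\varepsilon_{sc}\le\varepsilon/\ln^C\Gamma$ ensures that $N\le d$.

**Cost.** We use the covariance identity of stochastic localization [EM22, BDDD24]. In our notation it reads
$$\tfrac d{dt}\,\mathbb E_{p_t}\operatorname{tr}\Sigma_t=2\,\mathbb E_{p_t}\operatorname{tr}\Sigma_t-2\,\mathbb E_{p_t}\|\Sigma_t\|_F^2 .$$
Since $0\le\mathbb E\operatorname{tr}\Sigma_t\le d$, the integral of $\mathbb E\|\Sigma_t\|_F^2$ over a window of length $r$ is at most $d(r+1)$.

At a given depth of the tree, the intervals have length $\varrho h'$ for a deterministic $h'$. Their left endpoints are $a=T-\varrho r$ with $r\in\{h',2h',\dots,\ell\}$. Each such $a$ is uniform on a window of length $r$, so $\mathbb E\Lambda_a\le C\sqrt d(1+r^{-1/2})$. Summing over $r$ and over depths gives $\mathbb E\sum_Ih\Lambda_a\lesssim\sqrt d$.

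By Lemma 5.2, the number $n$ of visited intervals therefore satisfies $\mathbb En\le\bar n$ for a known $\bar n=\widetilde O(N)$. Abort and output $0$ if a run visits more than $\bar n/\varepsilon$ intervals. For $g=\min\{1,\varepsilon n/\bar n\}$, Theorem 5.5 gives
$$\mathbb E_{\mathbb Q}\,g\le\mathbb Eg+\sqrt{\mathcal E\,\mathbb Eg}+\mathcal E\le3\varepsilon .$$
So a run aborts with probability at most $3\varepsilon$, and it visits $O(\bar n)$ intervals in expectation.

The loop costs $\alpha\cdot\widetilde O(d^2)=\widetilde O(N)$ expected queries per run, and the expected number of runs is at most $4$. This proves the query bound. The cap proves property 2. Property 1 holds because every estimate above was averaged over the parameter, with test functions allowed to depend on it. ∎

### 7.2 Wasserstein error guarantees

*Proof of Theorems 2.1 and 2.2.* Put $\lambda_j=2^j(\tau/(50R))^2$, and let $J$ be the first index with $\lambda_J\ge16d/\varepsilon_W^2$. Let $W$ be a Brownian motion independent of $X$. The *ideal chain* is
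$$Y_j=\lambda_jX+W_{\lambda_j},\qquad x_j=Y_j/\lambda_j .$$
It satisfies $\mathbb E\|x_J-X\|^2\le\varepsilon_W^2/16$ and $x_{j+1}-x_j\sim N(0,I/(2\lambda_j))$.

Choose $q\ge6$ of logarithmic size with $\Pr(\|Z\|>q\sqrt d)\le\tau/(100J)$. Define
$$D_j=q\sqrt{d/\lambda_j},\qquad\tau_j=\max\{\tau,\ \varepsilon_W^2/D_j^2\}\le1,\qquad\varepsilon_j=\tau_j/(1000J).$$

**One stage.** Given $Y_j=y$, the variable $(Y_{j+1}-y)/\sqrt{\lambda_j}$ has law $p_T$ for the target $\mathrm{Law}(X\mid Y_j=y)$, with $e^{2T}=\lambda_j$. This target is supported on $B_R(0)$. Put $\lambda=\lambda_j+e^{2t}$. The posterior mean for this target at $(t,v)$ is
$$\frac{e^t}{\sqrt\lambda}\,M_{\frac12\ln\lambda}\Big(\frac{y+e^tv}{\sqrt\lambda}\Big),$$
so one query estimates it. By (1), on average over $Y_j$, condition (2) holds with $\varepsilon_{sc,j}=\varepsilon_\sigma\sqrt{1+\lambda_j}$. Writing $\beta=\varepsilon_\sigma/\varepsilon_\star$, we have
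$$\varepsilon_{sc,j}\le\beta\big(\tau+q\sqrt\tau\,\varepsilon_W/D_j\big)\le2q\beta\sqrt{\tau\tau_j}\le2q\beta\tau_j .$$
By the hypothesis on $\varepsilon_\sigma$, Theorem 2.3 applies with accuracy $\varepsilon_j$. Since $\varepsilon_{sc,j}^2/\varepsilon_j^2=\widetilde O(\beta^2)$ and $\varepsilon_{sc,j}^2/\varepsilon_j=\widetilde O(\beta^2\tau)$, its cost parameter is
$$N_0=\widetilde O\big(\sqrt d+\beta^2\min\{d,\ d^3\tau\}\big).$$

**The sampler.** Start from $\widehat Y_0\sim N(0,\lambda_0I)$ and run the $J$ stages. Whenever a stage proposes $\|\widehat x_{j+1}-\widehat x_j\|>D_j$, set $\widehat x_{j+1}=\widehat x_j$ instead. Output the projection $\widehat X$ of $\widehat x_J$ onto $B_R(0)$.

**Accuracy.** Couple the sampler maximally to the ideal chain, stage by stage, until they first differ. Let $\mathcal F$ be the event that at least one of the following occurs:

- the initial points differ;
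- some ideal increment exceeds its bound $D_j$;
- the coupling first fails at a stage with $\tau_j=\tau$.

These have probabilities at most $\tau/100$, $\tau/100$ and $\tau/1000$, so $\Pr(\mathcal F)\le\tau/40$.

Outside $\mathcal F$, a first failure at stage $j$ has probability at most $\varepsilon_j=\varepsilon_W^2/(1000JD_j^2)$. It leaves $\|\widehat x_J-x_J\|\le2\sum_{i\ge j}D_i\le7D_j$. Hence
$$\mathbb E\big[\|\widehat X-X\|^2;\mathcal F^c\big]\le2\big(\varepsilon_W^2/20+\varepsilon_W^2/16\big)\le\varepsilon_W^2/4 .$$
If $\tau=\varepsilon_{TV}$, the variable equal to $X$ on $\mathcal F$ and to $\widehat X$ elsewhere provides the intermediate law. Otherwise $\tau=\varepsilon_W^2/R^2$, and $\mathcal F$ adds at most $4R^2\tau/40=\varepsilon_W^2/10$ to the mean squared error. In that case $W_2\le\varepsilon_W$ directly.

**Cost.** While the chains agree, stage $j$ contributes $\widetilde O(N_0)$ expected queries. Since $\varepsilon_j$ is nondecreasing, they have separated before stage $j$ with probability $\widetilde O(\varepsilon_j)$. In that case the stage costs $\widetilde O(N_0/\varepsilon_j)$, by property 2. Summing over $j$ proves Theorem 2.1.

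For $\varepsilon_{TV}=0$ and $R\ge\sqrt d$ we have $\varepsilon_\star=\varepsilon_W^2/R^2$, which gives Theorem 2.2. ∎

## Appendix A Lower bound on the score accuracy

We prove Theorem 2.4 by constructing two distant distributions that share a valid score estimate. Random codebooks were used for lower bounds in [XP26], and mixtures over codebook sizes in [CCC+26, WZ26]. Here we mix over dilations, which spreads the score difference evenly across noise levels.

**Two codebooks.** Let $n=\lceil e^{d/20}\rceil$, and draw $a_1,\dots,a_n,b_1,\dots,b_n$ independently and uniformly from the unit sphere. Let $\mu_a$ be uniform on $\{\pm a_i\}$ and $\mu_b$ uniform on $\{\pm b_i\}$. Write $f_{a,\lambda}$ and $f_{b,\lambda}$ for the corresponding densities of $\sqrt\lambda X+Z$, and $\phi$ for the standard Gaussian density. Then
$$Q(\lambda):=\int\frac{(f_{a,\lambda}-f_{b,\lambda})^2}{\phi}=\iint e^{\lambda\langle x,x'\rangle}\,d(\mu_a-\mu_b)^{\otimes2}.$$
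This is a power series with nonnegative coefficients, and by symmetry it has no terms of degree below two.

At $\lambda_1=d/40$ we have $\mathbb EQ(\lambda_1)\le2e^{\lambda_1}/n$. The probability that some $|\langle a_i,b_j\rangle|$ exceeds $1/2$ is at most $2n^2e^{-d/8}$. For large $d$ we can therefore fix codebooks with $Q(\lambda_1)\le1$ and all $|\langle a_i,b_j\rangle|\le1/2$. Then $Q(\lambda)\le(\lambda/\lambda_1)^2$ for $\lambda\le\lambda_1$, and so
$$\int|f_{a,\lambda}-f_{b,\lambda}|\le\min\{2,\sqrt{Q(\lambda)}\}\le C\min\{1,\lambda/d\}.$$

Let $\mu_\pm=(\frac12\pm20\tau)\mu_a+(\frac12\mp20\tau)\mu_b$. Let $\mathcal K(\lambda)$ be the KL divergence of the noised $\mu_+$ from the noised $\mu_-$. Bounding it by the $\chi^2$-divergence gives
$$\mathcal K(\lambda)\le C\tau^2\int\frac{(f_{a,\lambda}-f_{b,\lambda})^2}{f_{a,\lambda}+f_{b,\lambda}}\le C\tau^2\min\{1,\lambda/d\}.$$

**Mixing over dilations.** Put $\Delta=\varepsilon_W/\sqrt\tau\le R$. Let $P_\pm$ be the law of $\Delta e^{-U}X$, where $X\sim\mu_\pm$ and $U$ is independent and uniform on $[0,\ln2]$. By de Bruijn's identity, the relative Fisher information of the noised $\mu_\pm$ at level $t$ is $\frac d{dt}\mathcal K(e^{2t})$. Relative Fisher information is jointly convex, so
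$$\mathbb E_{p_t^+}\|M_t^+-M_t^-\|^2\le\frac{\mathcal K(e^{2t}\Delta^2)}{\ln2}\le C\tau^2\min\{1,e^{2t}\Delta^2/d\}\le C\varepsilon_\star^2(1+e^{2t}).$$
By (1), the exact score of $P_-$ satisfies Assumption 1 for both targets with $\varepsilon_\sigma=C\varepsilon_\star$. A sampler given this estimate has the same output law $\widehat P$ for both.

**Separation.** The dilated codebooks are at distance at least $\Delta/2$ from each other. Let $\mathcal O$ be the open $\Delta/4$-neighborhood of the first. If $\widehat P$ is $(\varepsilon_{TV},\varepsilon_W)$-close to $P_\pm$, Markov's inequality gives
$$\big|\widehat P(\mathcal O)-(\tfrac12\pm20\tau)\big|\le\varepsilon_{TV}+16\varepsilon_W^2/\Delta^2\le17\tau .$$
This cannot hold for both signs. ∎
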